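\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the co-design conditions for dynamic allocation with magnitude saturating inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the linear matrix inequalities (LMIs) of Alves Lima and Tarbouriech for designing a dynamic allocator together with anti-windup gains, for an over-actuated linear plant with saturating actuators. Their two theorems treat a disturbance of finite energy and a constant influence matrix known to lie in a polytope. One short proof is given for both, with the same LMIs, gains and bounds, and it also covers the two effects acting together. Suppose that the LMIs hold, and that the initial value of the Lyapunov function plus the disturbance energy does not exceed the level of the certified ellipsoid. Then the state remains in the ellipsoid, it converges to the origin, and the actuator energy obeys the prescribed bound. The proof evaluates the main LMI on a single vector, along an auxiliary system whose saturation limits may grow with the state, and then observes that they never do. It uses neither Finsler's lemma nor Schur complements. The only result quoted is existence and uniqueness for Lipschitz differential equations.
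\end{abstract}

\section{Introduction}

When a plant has more actuators than independent inputs, a control allocator decides how the effort requested by the controller is shared among them (see, for example, the survey \cite{JF}). If the actuators saturate, the effort delivered may differ from the effort requested. The allocator then affects closed-loop stability, and its design has to come with a guarantee.

Dynamic allocators for input redundant systems were developed in \cite{Z}. In \cite{ATNT}, the allocator and the anti-windup gains are computed together from LMIs, which certify an ellipsoid of attraction and a bound on the actuator energy. In \cite{AT}, Alves Lima and Tarbouriech extend this design to disturbances of bounded energy (Theorem~2 there) and to an uncertain influence matrix (Theorem~3 there). Their proofs are the closest earlier work, and the only proofs of these two theorems known to me. Each starts from a Lyapunov inequality and reaches the LMI through the generalized sector condition \cite{GT,TGGQ}, Finsler's lemma \cite{OS}, a Schur complement, congruence transformations and several changes of variables.

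The present note proves both theorems at once by a shorter route, which has two ingredients: i) the quadratic form of the LMI, as stated, is evaluated on one vector, and this replaces the whole chain of matrix transformations; and ii) the saturation limits are relaxed so that the sector inequality holds everywhere, and this allows integration without first proving that a region is invariant. The design conditions are those of \cite{ATNT,AT}, and only the proof is offered as a contribution. That the two cases can be combined was already remarked in \cite{AT}.

Both ingredients have antecedents. Treating the derivative of the state as an extra variable, so that the dynamics appear as a vanishing term, is the idea of the descriptor method \cite{FS} and of the multiplier approach of \cite{OS}. The descriptor method is applied to saturated systems in \cite{FPS}. The sign argument in Lemma~\ref{lem:relax} below is the one behind the sector condition of \cite{GT}. In \cite{HTZ}, a saturated system is embedded in differential inclusions valid on a Lyapunov level set. Ingredient ii) is similar in spirit, and is an instance of the classical device of altering a vector field outside a region of interest.

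Section~\ref{sec:pb} describes the closed loop. Section~\ref{sec:prelim} introduces the relaxed saturation and the matrix of the LMI. Section~\ref{sec:main} proves the general theorem and deduces the two theorems of \cite{AT}. Section~\ref{sec:conclu} concludes.

\medskip
\noindent\textbf{Notation.} The $j$th row of a matrix $Y$ is $Y_{(j)}$, and the same notation is used for entries of vectors. The symbols $\succ,\succeq,\prec,\preceq$ refer to the semidefinite order on symmetric matrices, and $\star$ marks a block determined by symmetry. For $P\succ0$ and $\mu>0$, let $\varepsilon(P,\mu)=\{x : x^\T Px\le\mu^{-1}\}$. A system is \emph{asymptotically stable in} such an ellipsoid if the origin is Lyapunov stable and every solution starting in the ellipsoid stays there and tends to the origin.

\section{Problem formulation}\label{sec:pb}

\subsection{General view}

The setting is that of \cite{AT}. A command $y_f\in\reals^{m_a}$ is sent to $m_a$ actuators, which produce the plant input $u_p=M(\theta)\sat(y_f)\in\reals^{m_c}$, with $m_a>m_c$. The map $\sat$ clips the $j$th entry to $[-\bar u_{(j)},\bar u_{(j)}]$, where $\bar u_{(j)}>0$. The associated deadzone is $\varphi(y_f)=\sat(y_f)-y_f$.

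\begin{assump}\label{ass}
The unknown parameter $\theta\in\Theta$ is constant in time, and
\[
M(\theta)=M_n+\sum_{i=1}^{n_\alpha}\alpha_i(\theta)M_i,\qquad \alpha_i(\theta)\ge0,\qquad \sum_{i=1}^{n_\alpha}\alpha_i(\theta)=1,
\]
where the matrices $M_n$ and $M_i$ are known and $M_n$ has full row rank.
\end{assump}

Assumption~\ref{ass} is in force throughout. The case without uncertainty is $n_\alpha=1$, $M_1=0$.

\subsection{Plant, controller and allocation function description}

Let $n_f=m_a-m_c$, let the columns of $N\in\reals^{m_a\times n_f}$ form a basis of $\ker M_n$, and let $M^\dagger$ be the right pseudo-inverse of $M_n$. A diagonal matrix $W\succ0$ weights the actuators. The plant, the controller and the allocator have states of dimensions $n_p$, $n_c$ and $n_f$, and obey
\begin{align*}
\dot x_p&=A_px_p+B_pu_p+B_ww, & y_p&=C_px_p,\\
\dot x_c&=A_cx_c+B_cy_p+E_c\varphi(y_f), & y_c&=C_cx_c+D_cy_p,\\
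\dot x_f&=K_fN^\T Wy_f+E_f\varphi(y_f), & y_f&=Nx_f+M^\dagger y_c.
\end{align*}
The disturbance $w$ is measurable. For given $R\succ0$ and $\sigma>0$, write
\[
\|w\|_R^2=\int_0^\infty w(\tau)^\T Rw(\tau)\,d\tau,\qquad \mathcal W=\{w:\|w\|_R^2<\sigma^{-1}\}.
\]

\subsection{Closed-loop system and problem formulation}

Stack the three states into $x\in\reals^n$, $n=n_p+n_c+n_f$. Then $y_f=Cx$ and
\begin{equation}\label{eq:cl}
\dot x=\big(\mathcal A(\theta)+L_fK_f\bar C\big)x+\big(\mathcal B(\theta)+LE\big)\varphi(Cx)+\bar B_ww .
\end{equation}
Here $\mathcal A(\theta)=\sum_i\alpha_i(\theta)A_i$, $\mathcal B(\theta)=\sum_i\alpha_i(\theta)B_i$, and
\begin{gather*}
A_i=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c&0\\ B_cC_p&A_c&0\\0&0&0\end{bmatrix}+\bar BM_iC,\qquad B_i=\bar B(M_n+M_i),\\
C=\begin{bmatrix}M^\dagger D_cC_p&M^\dagger C_c&N\end{bmatrix},\qquad \bar C=N^\T WC,\\
\bar B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
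\bar B_w=\begin{bmatrix}B_w\\0\end{bmatrix},\quad
L=\begin{bmatrix}0\\I_{n_c+n_f}\end{bmatrix},\quad
L_f=\begin{bmatrix}0\\I_{n_f}\end{bmatrix},\quad
E=\begin{bmatrix}E_c\\E_f\end{bmatrix},
\end{gather*}
where $\bar B$, $\bar B_w$, $L$ and $L_f$ have $n$ rows. The problem is to choose $K_f$ and $E$ so that \eqref{eq:cl} is regionally stable and the actuator energy
\[
\mathcal E=\int_0^\infty\sat(y_f(\tau))^\T W\sat(y_f(\tau))\,d\tau
\]
has a guaranteed bound.

\section{Preliminary results}\label{sec:prelim}

The following standard fact is the only result used without proof (see, for example, \cite[Appendix C]{S}).

\begin{lem}\label{lem:ode}
If $f:\reals^n\to\reals^n$ is globally Lipschitz and $b:[0,\infty)\to\reals^n$ is locally integrable, then $\dot x=f(x)+b(t)$ has, for each $x(0)$, exactly one locally absolutely continuous solution on $[0,\infty)$.
\end{lem}

It applies to \eqref{eq:cl} whenever $\|w\|_R<\infty$. Next, given $G\in\reals^{m_a\times n}$, define the \emph{relaxed saturation} $s:\reals^n\to\reals^{m_a}$ by
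\begin{equation}\label{eq:s}
\rho_j(x)=\max\{\bar u_{(j)},|G_{(j)}x|\},\qquad
s_{(j)}(x)=\max\big\{-\rho_j(x),\,\min\{C_{(j)}x,\rho_j(x)\}\big\}.
\end{equation}
This map is globally Lipschitz, being built from linear maps and constants by maxima and minima. It equals $\sat(Cx)$ whenever $|G_{(j)}x|\le\bar u_{(j)}$ for all $j$.

\begin{lem}\label{lem:relax}
For every $x\in\reals^n$ and every diagonal $S\succ0$, one has $(s(x)-Cx)^\T S^{-1}(s(x)+Gx)\le0$.
\end{lem}

\begin{proof}
Consider the product $(s_{(j)}-C_{(j)}x)(s_{(j)}+G_{(j)}x)$. If the first factor is negative, then $s_{(j)}=\rho_j$ and the second is nonnegative. If the first is positive, then $s_{(j)}=-\rho_j$ and the second is nonpositive. Divide by the $j$th diagonal entry of $S$ and sum over $j$.
\end{proof}

It remains to recall the matrix of the LMI. Fix $\bar C^\perp\in\reals^{n\times(n_p+n_c)}$ with $\bar C\bar C^\perp=0$. The \emph{decision variables} are $n\times n$ matrices $\bar P_1,\dots,\bar P_{n_\alpha}\succ0$, a diagonal $m_a\times m_a$ matrix $S\succ0$, scalars $\gamma,\mu>0$, and
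\begin{gather*}
J_o\in\reals^{(n_p+n_c)\times(n_p+n_c)},\qquad J_f\in\reals^{n_f\times n},\qquad \bar K_f\in\reals^{n_f\times n_f},\\
K_e\in\reals^{(n_c+n_f)\times m_a},\qquad \bar G\in\reals^{m_a\times n}.
\end{gather*}
With the abbreviations
\[
X=\begin{bmatrix}\bar C^\perp J_o^\T&J_f^\T\end{bmatrix},\qquad
F_i=A_iX+\diag(0_{n_p+n_c},\bar K_f),\qquad H_i=B_iS+LK_e,
\]
define
\begin{equation}\label{eq:Psi}
\Psi_i=\begin{bmatrix}
-X-X^\T&\bar P_i+F_i-X^\T&H_i&0&\bar B_w\\
\star&F_i+F_i^\T&H_i-\bar G^\T-X^\T C^\T&X^\T C^\T W^{1/2}&\bar B_w\\
\star&\star&-2S&SW^{1/2}&0\\
\star&\star&\star&-\gamma I&0\\
\star&\star&\star&\star&-R
\end{bmatrix}.
\end{equation}
The matrix called $\bar J$ in \cite{AT} is $X^\T$. Without uncertainty, \eqref{eq:Psi} is the matrix $\Psi_w$ of \cite[Theorem 2]{AT}. Deleting the last block row and column of \eqref{eq:Psi} gives the matrix of \cite[Theorem 3]{AT}, denoted here by $\Psi_i^0$.

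\section{Main results}\label{sec:main}

Disturbance and uncertainty are first handled together. The two theorems of \cite{AT} are then read off as special cases.

\subsection{Design with disturbances and uncertainty}

\begin{theorem}\label{thm}
Suppose that the decision variables satisfy, for $i=1,\dots,n_\alpha$ and $j=1,\dots,m_a$,
\begin{gather}
\Psi_i\prec0,\label{eq:lmi1}\\
\begin{bmatrix}\bar P_i&\bar G_{(j)}^\T\\ \star&\mu\bar u_{(j)}^2\end{bmatrix}\succeq0.\label{eq:lmi2}
\end{gather}
Then $X$ and $\bar CJ_f^\T$ are invertible. Set
\begin{equation}\label{eq:gains}
K_f=\bar K_f(\bar CJ_f^\T)^{-1},\qquad E=K_eS^{-1},\qquad
P(\theta)=\sum_i\alpha_i(\theta)\,X^{-\T}\bar P_iX^{-1},
\end{equation}
and $V(x)=x^\T P(\theta)x$. There is $\lambda>0$ such that, for every constant $\theta\in\Theta$ and every $x(0)$ and $w$ with
\begin{equation}\label{eq:budget}
V(x(0))+\|w\|_R^2\le\mu^{-1},
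\end{equation}
the solution of \eqref{eq:cl} has the following properties:
\begin{enumerate}
\item $x(t)\in\varepsilon(P(\theta),\mu)$ for all $t\ge0$;
\item $\mathcal E\le\gamma\mu^{-1}$;
\item $x(t)\to0$, and if $w=0$ then $V(x(t))\le e^{-\lambda t}V(x(0))$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The gains.} The first diagonal block of \eqref{eq:lmi1} gives $X+X^\T\succ0$, so $X$ is invertible. The matrix $\bar C$ has full row rank, since $\bar CL_f=N^\T WN\succ0$. Hence $\bar CX=[\,0\ \ \bar CJ_f^\T]$ has full row rank, so the square matrix $\bar CJ_f^\T$ is invertible, and $L_fK_f\bar CX=\diag(0,\bar K_f)$.

Fix $\theta$, and let $\Psi,\bar P,F,H$ be the averages of $\Psi_i,\bar P_i,F_i,H_i$ with weights $\alpha_i(\theta)$. Then
\begin{equation}\label{eq:FH}
F=(\mathcal A(\theta)+L_fK_f\bar C)X,\qquad H=(\mathcal B(\theta)+LE)S,\qquad V(Xz)=z^\T\bar Pz .
\end{equation}

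\emph{The quadratic form.} Since \eqref{eq:lmi1} is strict, some $\lambda>0$ satisfies $\Psi_i\preceq-\lambda\diag(0,\bar P_i,0,0,0)$ for all $i$. Average these inequalities and evaluate on a column vector $\zeta=(a,z,p,v,w)$. Writing $u=CXz+Sp$ and collecting the blocks of \eqref{eq:Psi} gives
\begin{equation}\label{eq:id}
\begin{aligned}
-\lambda z^\T\bar Pz\ \ge\ \zeta^\T\Psi\zeta
={}&2a^\T\bar Pz+2(a+z)^\T\big(Fz+Hp+\bar B_ww-Xa\big)\\
&-2p^\T(u+\bar Gz)+\big(2v^\T W^{1/2}u-\gamma v^\T v\big)-w^\T Rw .
\end{aligned}
\end{equation}

\emph{The relaxed system.} Take $G=\bar GX^{-1}$ in \eqref{eq:s}. Let $x(t)$ be the solution, for the given $x(0)$ and $w$, of \eqref{eq:cl} with $\varphi(Cx)$ replaced by $s(x)-Cx$. It exists for all $t\ge0$ by Lemma~\ref{lem:ode}. In \eqref{eq:id} choose
\[
z=X^{-1}x,\qquad a=\dot z,\qquad p=S^{-1}(s(x)-Cx),\qquad v=\gamma^{-1}W^{1/2}s(x),
\]
so that $u=s(x)$. On the right of \eqref{eq:id}, the first term is $\dot V$. The second vanishes, because by \eqref{eq:FH} the relaxed system reads $X\dot z=Fz+Hp+\bar B_ww$. The third is nonnegative by Lemma~\ref{lem:relax}. The fourth is $\gamma^{-1}s^\T Ws$. Therefore, for almost every $t$,
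\begin{equation}\label{eq:diss}
\dot V+\lambda V+\gamma^{-1}s^\T Ws\le w^\T Rw .
\end{equation}
Integrating and using \eqref{eq:budget},
\begin{equation}\label{eq:int}
V(x(t))+\gamma^{-1}\int_0^t s^\T Ws\,d\tau\le\mu^{-1}\qquad\text{for all }t\ge0 .
\end{equation}

\emph{The limits are never relaxed.} Average \eqref{eq:lmi2} over $i$ and evaluate on $\big(z,\,-\bar G_{(j)}z/(\mu\bar u_{(j)}^2)\big)$. This gives $(G_{(j)}x)^2\le\mu\bar u_{(j)}^2V(x)$, which is at most $\bar u_{(j)}^2$ along $x(t)$ by \eqref{eq:int}. So $s(x(t))=\sat(Cx(t))$ for all $t$, and $x(t)$ is the unique solution of \eqref{eq:cl} itself.

Items 1 and 2 now follow from \eqref{eq:int}. Finally, \eqref{eq:diss} gives
\[
V(x(t))\le e^{-\lambda t}V(x(0))+\int_0^te^{-\lambda(t-\tau)}w^\T Rw\,d\tau,
\]
and the integral tends to zero by dominated convergence. As $P(\theta)\succ0$, this is item 3.
\end{proof}

\subsection{Design with external disturbances}

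\begin{cor}[Theorem 2 of \cite{AT}]\label{cor:dist}
Let $n_\alpha=1$ and $M_1=0$, and suppose that \eqref{eq:lmi1}, \eqref{eq:lmi2} and $\sigma\ge\mu$ hold. Then the gains in \eqref{eq:gains} are well defined and, with $P=X^{-\T}\bar P_1X^{-1}$:
\begin{enumerate}
\item for $w=0$, system \eqref{eq:cl} is asymptotically stable in $\varepsilon(P,\mu)$;
\item $\mathcal E\le\gamma\mu^{-1}$ along every solution considered in item 1 or item 3;
\item if $w\in\mathcal W$ and $x(0)\in\varepsilon(P,\beta)$ with $0<\beta^{-1}\le\mu^{-1}-\sigma^{-1}$, then $x(t)\in\varepsilon(P,\mu)$ for all $t\ge0$.
\end{enumerate}
\end{cor}

\begin{proof}
In item 1, $V(x(0))\le\mu^{-1}$ and $w=0$. In item 3, $V(x(0))+\|w\|_R^2<\beta^{-1}+\sigma^{-1}\le\mu^{-1}$. So \eqref{eq:budget} holds in both cases and Theorem~\ref{thm} applies. Its exponential estimate gives Lyapunov stability in item 1.
\end{proof}

\subsection{Robust design}

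\begin{cor}[Theorem 3 of \cite{AT}]\label{cor:rob}
Suppose that $\Psi_i^0\prec0$ for all $i$, and that \eqref{eq:lmi2} holds with $\mu=1$ for all $i$ and $j$. Then the gains in \eqref{eq:gains} are well defined and, for $w=0$ and every constant $\theta\in\Theta$:
\begin{enumerate}
\item system \eqref{eq:cl} is asymptotically stable in $\varepsilon(P(\theta),1)$;
\item $\mathcal E\le\gamma$ whenever $x(0)\in\varepsilon(P(\theta),1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $w=0$, the solutions do not depend on $B_w$, so one may take $B_w=0$ and $R=I$. Then $\Psi_i=\diag(\Psi_i^0,-I)\prec0$, and Theorem~\ref{thm} applies with $\mu=1$.
\end{proof}

Taking $n_\alpha=1$ and $M_1=0$ in Corollary~\ref{cor:rob} gives the nominal result of \cite{ATNT}, in the form recalled as Theorem~1 of \cite{AT}.

\subsection{Remarks on the statements and the proof}

\begin{remark}[Implicit hypotheses]
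The energy bounds in \cite{AT} are stated without naming the admissible trajectories. The corollaries name them, and they include all those over which the proofs in \cite{AT} integrate. Likewise, \cite{AT} differentiates $x^\T P(\theta)x$ with $\theta$ held fixed, which Assumption~\ref{ass} makes explicit.
\end{remark}

\begin{remark}[What has been removed]
The derivation in \cite{AT} shows how the LMIs can be found. Proving that they work takes less: \eqref{eq:id} stands in for the auxiliary matrices, Finsler's lemma, the Schur complement and the congruences, and it is needed only once. Moreover, the usual sector inequality is valid only in a region, so it can be integrated only after showing that the trajectory stays there. This step is left implicit in \cite{AT}. It is normally supplied by a first exit time argument, with extra care for initial states on the boundary. Here \eqref{eq:diss} holds along every solution of the relaxed system, so no such argument is required.
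\end{remark}

\begin{remark}[Global case]
If \eqref{eq:lmi1} holds with $\bar G=0$, then \eqref{eq:lmi2} holds for every $\mu>0$. Theorem~\ref{thm} then applies to every initial state and every disturbance of finite energy, with $\mu$ chosen small enough for \eqref{eq:budget}.
\end{remark}

\section{Conclusion}\label{sec:conclu}

The two co-design theorems of \cite{AT}, and their combination, follow from one evaluation of the main LMI along a system with relaxed saturation limits. That LMI gives a global dissipation inequality for the relaxed system. The second LMI shows that, under \eqref{eq:budget}, the relaxed and the true trajectories coincide. Since the conditions are unchanged, the optimization schemes and numerical designs built on them in \cite{AT} are unaffected. Feasibility of the LMIs, which \cite{AT} discusses separately, and time-varying influence matrices are not addressed here.

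\end{document}
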